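# Task Weights Alone Do Not Boost: The Limits of a Growing Model Zoo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model Zoo grows an ensemble by reweighting whole tasks, where AdaBoost reweights single samples. We determine what this substitution costs. There are $n$ binary tasks with $m$ samples each. Every member of the ensemble is one classifier, trained exactly over an unknown class of at most $2^d$ models, and some vote of these models is correct everywhere with margin $\gamma\le 1/3$. Our lower bounds are worst-case over the class. They assume that $d$ is large and that $m$, $1/\gamma$ and the number of episodes are at most $2^{d/64}$.

With non-negative task weights and $n\ge d$, every learner has error $\Omega((d/n)^{1/k})$, where $k=\lfloor(1-\gamma)m\rfloor+1$, and this exponent is attained given enough episodes. Small error thus takes exponentially many tasks. If the input distributions are distinct and unknown, exponentially many tasks are needed even with negative weights. If every input distribution supplies two datasets, negative weights give error $\tilde O(d/(\gamma^4n))$. For constant $\gamma$, no training objective that depends only on the per-task errors beats this by more than logarithmic factors.

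## 1 Introduction

A booster improves its ensemble by directing the next model towards the data that the ensemble gets wrong. Model Zoo (Ramesh and Chaudhari, 2022) applies this idea to tasks. At each episode it selects tasks on which the ensemble has high loss, trains a small model on them, and adds that model to the ensemble. Its authors argue, by analogy with AdaBoost and without proof, that the error on every task becomes small as the ensemble grows.

However, a task contains samples that the ensemble gets right as well as samples that it gets wrong, and a task weight moves both together. We ask how much boosting is possible under this constraint, with the best rule for choosing tasks and the best rule for combining members. We work in the setting of the abstract, and all lower bounds below use the size restrictions stated there. We make four contributions.

**1. The rate for non-negative weights.** The best error exponent is $1/k$, which is about $1/((1-\gamma)m)$. This holds for any atomless input distributions, including identical ones (Theorem 2). For large $m$ and $d$, and subexponentially many tasks, the guarantee for the ensemble is essentially that of a single member.

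**2. Negative weights are not enough.** One might allow a member to be trained against some tasks. If the input distributions are distinct and unknown, $m\ge400$ and $n\le 2^{m/20}$, the worst-case error remains at least $1/50$ (Theorem 4).

**3. An algorithm that does boost.** Suppose each input distribution supplies two datasets, for example two fixed halves of one task. Giving the two datasets nearly opposite weights yields error $O(d\ln^2 n/(\gamma^4n))$ (Theorem 5). By the first two results, neither the negative weights nor the second dataset can be dropped.

**4. A task is worth at most one sample.** Every learner whose objectives depend only on the per-task training errors has worst-case error $\Omega(\min\{1,d/(\gamma^2n)\})$ (Theorem 6). With sample weights, the optimal error on identical tasks is of order $d/(\gamma^2nm)$ (Larsen and Ritzert, 2022). A factor $m$ is therefore lost.

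## 2 A theoretical analysis of boosting with task weights

We first define the class of learners and then prove limits for non-negative and for signed weights. All proofs are in Appendix A. The letters $c$ and $C$ denote positive absolute constants.

### 2.1 Problem formulation

Let $n\ge2$ and $0<\gamma\le1/3$. An *instance* consists of input distributions $P_1,\dots,P_n$ on $X=[0,1]$, a labeling $f:X\to\{\pm1\}$, and a class $H$ of at most $2^d$ classifiers $X\to\{\pm1\}$. Write $z_h=fh$, so that $z_h(x)=1$ exactly when $h$ is correct at $x$. We make the usual assumption of boosting: some probability distribution $\alpha$ on $H$ satisfies

$$\sum_{h\in H}\alpha_h z_h(x)\ge\gamma\quad\text{for all }x. \tag{1}$$

Under every input distribution, some $h\in H$ then has error at most $(1-\gamma)/2$.

Task $i$ supplies a set $S_i$ of $m$ independent labeled samples from $P_i$. Let $\hat e(h)\in[0,1]^n$ be the vector of training errors of $h$ on $S_1,\dots,S_n$.

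A *task-level learner* knows $n,m,d,\gamma$ and sees all the labeled samples. It reaches $H$ only through training. At episode $t=1,\dots,T$ it chooses an objective $J_t:\mathbb R^n\to\mathbb R$ and receives a member

$$h_t\in\arg\min_{h\in H}J_t(\hat e(h)),$$

which it can evaluate anywhere. The choice of $J_t$ may be randomized and may depend on everything seen so far. The rule for breaking ties is part of the instance. We call the learner *signed* if every objective is linear, $J_t(\cdot)=\langle w_t,\cdot\rangle$, and *non-negative* if also $w_t\ge0$.

Finally the learner outputs arbitrary classifiers $F_1,\dots,F_n$, one for each task. These need not be votes of the members. Its *error* is

$$\mathbb E\ \frac1n\sum_{i=1}^nP_i(F_i\ne f).$$

Its *worst-case error* is the supremum of this quantity over the instances under consideration. We write $\bar P=\frac1n\sum_iP_i$.

The task-competition theorem of Ramesh and Chaudhari treats a model as a single classifier that minimizes the average training error of the selected tasks. With members of this kind, Model Zoo is a non-negative learner with $T=n$ and $w_t\in\{0,1\}^n$. Our learners have more freedom, since they see all tasks from the start.

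All our lower bounds assume

$$d\ge400,\qquad \max\{m,\ T,\ 1/\gamma\}\le2^{d/64}. \tag{2}$$

This is a mild condition when $d$ is the number of bits in a model.

### 2.2 Non-negative weights need exponentially many tasks

**Example 1 (Three models).** Let all tasks be identical, and let $A$ have mass $1/3$. Let $f=-1$ on half of $A$ and $f=+1$ elsewhere. The class has three models:

- $u$ equals $+1$ everywhere;
- $u'$ equals $-1$ on $A$ and $+1$ elsewhere;
- $g$ equals $f$ on $A$ and $-1$ elsewhere.

Exactly one model errs at each point, so (1) holds with $\gamma=1/3$, and AdaBoost reaches zero training error.

By Hoeffding's inequality, with probability at least $1-ne^{-m/18}$ no $S_i$ has more than half its points in $A$. Then $u$ is at least as good as $g$ on every task. If ties are broken against $g$, no objective that is non-decreasing in each coordinate ever returns $g$. Every combination of $u$ and $u'$ is constant on $A$. Its error is at least $1/6$, and for large $m$ its training error is typically about as large, however many episodes are run.

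The following theorem makes this obstruction quantitative. Put

$$k=\lfloor(1-\gamma)m\rfloor+1,\qquad \Delta=\frac km-(1-\gamma)>0,\qquad q(\varepsilon)=\Pr[\mathrm{Bin}(m,\varepsilon)\ge k].$$

**Theorem 2 (Non-negative weights).**

(a) *Assume (2), and fix any atomless $P_1,\dots,P_n$, which the learner may know. For every $\varepsilon\in(0,1)$, every non-negative learner has worst-case error at least*

$$\varepsilon\left(\frac12-\frac{4mn\,q(\varepsilon)}d-3\cdot2^{-d/70}\right). \tag{3}$$

*In particular, if $n\ge d$, its worst-case error is at least $c\,(d/n)^{1/k}$.*

(b) *With $T=\lfloor2\Delta^{-2}\ln n\rfloor+1$ episodes, some non-negative learner has error at most $(2dT/n)^{1/k}$ on every instance.*

If $\gamma m$ is an integer, then $\Delta=1/m$ and the bound in (b) is at most $C(d\ln n/n)^{1/k}$. When $n\ge d$ and this $T$ satisfies (2), the two parts therefore agree up to a factor $C(\ln n)^{1/k}$.

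**Remark 3 (Large tasks leave no room for boosting).** Fix $0<\delta<1-\gamma$ and take $\varepsilon=1-\gamma-\delta$, so that $q(\varepsilon)\le e^{-2\delta^2m}$. If $n\le e^{\delta^2m}$, then (3) tends to $(1-\gamma-\delta)/2$ as $m$ and $d$ grow. Condition (1) already promises a single model with error at most $(1-\gamma)/2$. The ensemble gains so little because, when tasks are large, none of them contains an unusually high proportion of hard samples.

### 2.3 Negative weights do not suffice when the tasks are distinct

In Example 1, a negative weight would bring out $g$ immediately, since $g$ is poor on every task. In general, however, a useful model can look average on every task.

**Theorem 4 (Signed weights).** *Assume (2), $m\ge400$ and $n\le2^{m/20}$. Over instances whose input distributions have disjoint supports and are unknown to the learner, every signed learner has worst-case error at least $1/50$.*

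A dataset can contain many hard samples for two reasons: its distribution may produce many, or the draw may have been unusual. In the proof, the useful model is always right on hard samples, and its accuracy on the other samples varies with the distribution. We choose this variation so that the two explanations cancel, up to an exponentially small remainder.

## 3 Paired Zoo: A learner that boosts by contrasting two datasets

Two datasets from the same distribution separate these explanations, because any difference between them comes from the draw. Suppose that $n$ is even and $P_{2j-1}=P_{2j}$ for every $j$. Different pairs may have unrelated input distributions.

Set $T=\lceil4\gamma^{-2}\ln n\rceil$ and $\eta=\operatorname{artanh}(3\gamma/4)$. After $t$ episodes, define

$$U_t(x)=\eta\sum_{s\le t}z_{h_s}(x)+(T-t)\frac{\gamma^2}4,\qquad \varphi_t(x)=e^{-U_t(x)}\,\mathbf 1\{U_t(x)>0\}.$$

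An ordinary booster would give sample $x$ the weight $\varphi_t(x)$. Paired Zoo instead computes the totals $s_i=\sum_{x\in S_i}\varphi_t(x)$ and trains $h_{t+1}$ with the task weights

$$w_{2j-1}=\frac{s_{2j-1}-s_{2j}}2+\frac{s_{2j}}m,\qquad w_{2j}=-\frac{s_{2j-1}-s_{2j}}2. \tag{4}$$

After $T$ episodes it outputs the majority vote of its members.

**Theorem 5 (Paired Zoo).** *On every instance with $n$ even and $P_{2j-1}=P_{2j}$ for all $j$, Paired Zoo has error at most*

$$C\,\frac{d\ln^2n}{\gamma^4n}.$$

Apart from the term $s_{2j}/m$, the new member is rewarded for doing better on the harder dataset of each pair than on the easier one. This contrast estimates the covariance between the hardness of a sample and the correctness of the model on it.

The bound does not improve with $m$. This cannot be avoided, even with nonlinear objectives such as the error on the worst task.

**Theorem 6 (Arbitrary objectives).** *Assume (2), and fix any atomless $P_1,\dots,P_n$, which the learner may know. Every task-level learner has worst-case error at least*

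$$c\,\min\left\{1,\ \frac d{\gamma^2n}\right\}.$$

**Remark 7 (Both ingredients are needed).** Any tasks with even $m$ can be paired by cutting each dataset into two halves, once, before training. Theorem 2 applies to the halves, so with non-negative weights the required number of tasks is still exponential in $m$. Theorem 4 says the same about signed weights without the cut. With both ingredients, $\tilde O(d/(\gamma^4\varepsilon))$ tasks give error $\varepsilon$, whatever the value of $m$.

## 4 Related work

**Lower bounds for boosting.** Larsen and Ritzert (2022) determine the optimal sample complexity of boosting when samples can be weighted individually. Our bounds show how much larger it becomes under task weights. Karbasi and Larsen (2024) restrict the number of adaptive rounds. From their construction we take the use of many random hypotheses, some correct outside a hidden set and some pure noise. Their weak learner may return any hypothesis with sufficient advantage, and so it can withhold a better one. Our training is exact, and we must show that a useful model is never the best answer.

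**Boosting with groups of samples.** The closest impossibility result that we know is due to Makhija and Saket (2024), who reweight bags that carry only aggregate labels. In their hard instances no accurate classifier exists. In ours every label is visible, a perfect vote exists, and ordinary boosting succeeds. The multi-task boosters of Eaton and desJardins (2011) and Cortes et al. (2021) retain sample weights, so our lower bounds do not apply to them. Multiplicative weights over tasks, used in Theorem 2(b), are standard in collaborative learning (Blum et al., 2017).

**Limits of multi-task learning.** Hanneke and Kpotufe (2022) and Hanneke and Xu (2026) show that a learner cannot in general adapt to unknown relatedness between tasks. The obstructions in Theorems 2 and 6 are of a different kind, since they persist when the tasks are known to be identical.

**Techniques.** The identity behind (4) is analogous to the debiasing of label proportions by Busa-Fekete et al. (2023). Giving up on samples with very negative margin goes back to Freund (1995). Lemma 9 is in the spirit of the Rademacher tail bounds of Montgomery-Smith (1990). Equation (7) is an empirical Bayes identity in the style of Robbins (1956). Han and Niles-Weed (2024) use elementary symmetric polynomials to bound $\chi^2$ divergences, as we do for Theorem 6.

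## 5 Discussion

In the setting studied here, no change to Model Zoo's rule for selecting tasks or combining members can give it the guarantee of AdaBoost. Negative weights on paired datasets restore a polynomial rate, at the price of counting each task as one sample.

Three questions remain open. Theorems 5 and 6 differ by a factor $\gamma^{-2}\ln^2n$. We do not determine the rates when more than $2^{d/64}$ episodes are allowed. We also do not treat members with task-specific heads, which the implemented Model Zoo uses.

## A Proofs

Write $V_i(h)=\sum_{x\in S_i}z_h(x)=m(1-2\hat e_i(h))$. Minimizing $\langle w,\hat e(h)\rangle$ is the same as maximizing the *score* $\sum_iw_iV_i(h)$.

### A.1 The construction used in all three lower bounds

Fix a set $A\subset X$. Cut $A$ and its complement into finitely many *cells*, each of mass at most $\zeta$ under every $P_i$. We will let $\zeta\to0$, and $o(1)$ refers to this limit.

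Fix $K\ge1$ and $\mu\in(0,1]$ such that $(1+\mu)K/2$ is an integer. The random instance consists of the following functions, all constant on cells.

- **Labels.** The labeling $f$ equals $+1$ outside $A$, and it takes independent uniform signs on the cells of $A$.
- **Two fixed models.** The model $u$ equals $+1$ everywhere. The model $u'$ equals $-1$ on $A$ and $+1$ elsewhere.
- **Useful models $g_1,\dots,g_K$.** Independently on each cell of $A$, a uniformly random set of $(1+\mu)K/2$ of them agree with $f$, and the rest disagree.
- **Decoys $v_1,\dots,v_N$**, where $N=2^{d-1}$. These are i.i.d. and independent of everything else. Each takes independent uniform signs on the cells of $A$.

Each proof specifies the useful models and the decoys outside $A$. We always have $K\le2\cdot2^{d/64}$, so $|H|\le2^d$.

Spread weight $1/(2+\mu)$ evenly over the useful models, and the remaining weight evenly over $u$ and $u'$. The margin is $\mu/(2+\mu)$ on $A$ and at least this outside $A$. So (1) holds whenever $\mu/(2+\mu)\ge\gamma$.

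Break ties by a fixed order on the functions that are constant on cells, except that $u$, $u'$ and the decoys precede all other models. The *blind run* is the run of the learner with the useful models removed. It is determined by the information $\mathcal F$ consisting of the samples, $f$, the decoys and the learner's random bits.

Let $E_t$ be the set of functions that are strictly better, under the objective of episode $t$ of the blind run, than the member returned in that episode. We say that there is *exposure* if some $g_j$ lies in some $E_t$. Without exposure, the real run equals the blind run.

The output of the blind run is independent of $f$ on the unsampled cells of $A$. It therefore errs with probability $1/2$ at each of their points. If $\bar P(A)\le\bar\varepsilon$ always, the error averaged over the random instance is at least

$$\tfrac12\,\mathbb E\bar P(A)-\bar\varepsilon\,\Pr[\text{exposure}]-o(1). \tag{5}$$

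The worst-case error is at least this average.

The sample points lie in distinct cells with probability at least $1-(nm)^2\zeta$. We compute all conditional laws on this event and absorb its complement into $o(1)$. The quantities that we subsequently average over the samples are non-negative, so we may drop the indicator of this event when bounding them.

**Lemma 8 (A fresh decoy rarely wins).** *If $v_0$ is an additional independent decoy, then $\Pr[v_0\in\bigcup_tE_t]\le T2^{1-d}$.*

*Proof.* Run the learner on the pool $u,u',v_0,\dots,v_N$. Call an index $j$ *selected* if $v_j$ is returned at some episode and differs from every other entry of the pool. At most $T$ indices are selected. The run is symmetric in $v_0,\dots,v_N$, so index $0$ is selected with probability at most $T/(N+1)$.

If $v_0\in E_t$ for some $t$, this run differs from the blind run. At the first difference it returns a function that is absent from the smaller pool. Hence index $0$ is selected. ∎

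**Lemma 9 (Comparison with uniform signs).** *Let $c_j\ge0$ be finitely many weights. Let $y_j\le1$ be independent, finitely valued random variables with means $b_j$, each lying in an interval of length $2$. Let $z_j$ be independent uniform signs. Then for every $\tau$,*

$$\Pr\Big[\sum c_jz_j>\tau\Big]\ \ge\ \frac1{144}\,e^{-8\sum b_j^2}\ \Pr\Big[\sum c_jy_j>\tau\Big]^{16}.$$

*Proof.* Let $p$ be the probability on the right. We may assume $p>0$. Let $b'_j$ be the mean of $y_j$ conditioned on that event, so that $\sum c_jb'_j>\tau$.

The conditioned law has relative entropy $\ln(1/p)$ with respect to the original product law. This bounds the sum of the relative entropies of its marginals. Pinsker's inequality then gives $\sum(b'_j-b_j)^2\le2\ln(1/p)$.

Put $\delta_j=\max\{b'_j,0\}$ if $b'_j\le1/2$, and $\delta_j=1$ otherwise. Then $\delta_j\ge b'_j$ and

$$\sum\delta_j^2\le4\sum(b'_j)^2\le16\ln(1/p)+8\sum b_j^2.$$

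Let $Q$ be the law of independent signs $z_j$ with means $\delta_j$, and put $M=\sum c_j(z_j-\delta_j)$. Every nonzero summand has kurtosis $(1+3\delta_j^2)/(1-\delta_j^2)\le7/3$. Hence $\mathbb E_QM^4\le3(\mathbb E_QM^2)^2$, and Hölder's inequality gives $(\mathbb E_Q|M|)^2\ge\mathbb E_QM^2/3$.

Since $M$ is centered, $\mathbb E_QM_+=\mathbb E_Q|M|/2$. Cauchy–Schwarz now gives $Q(M\ge0)\ge1/12$, and this is trivially true if $M\equiv0$.

On the event $M\ge0$ we have $\sum c_jz_j>\tau$. The density of $Q$ with respect to uniform signs has second moment $\prod(1+\delta_j^2)$. A second application of Cauchy–Schwarz yields

$$\frac1{144}\le\Pr\Big[\sum c_jz_j>\tau\Big]\,e^{\sum\delta_j^2}.\qquad∎$$

For Theorems 2(a) and 6 we use a consequence of Lyapunov's convexity theorem. If $P_1,\dots,P_n$ are atomless and $\varepsilon\in[0,1]$, there is a set $A$ with $P_i(A)=\varepsilon$ for every $i$.

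### A.2 Proof of Theorem 2

**Part (a).** Choose $A$ with $P_i(A)=\varepsilon$ for all $i$. Outside $A$, let the useful models equal $-1$ and the decoys equal $+1$.

Let $j=m-k+1=\lceil\gamma m\rceil$. If $3j\le m$, take $K=2(m-j)$ and $\mu=2j/(m-j)$, so that $(1+\mu)K/2=m+j$. Otherwise take $K=\mu=1$. In both cases,

$$K\le2m,\qquad \frac\mu{2+\mu}=\min\Big\{\frac jm,\frac13\Big\}\ge\gamma,\qquad \mu(m-j)\le2j.$$

Let $a_i$ be the number of points of $S_i$ in $A$. Call task $i$ *heavy* if $a_i\ge k$, and *light* otherwise. A light task has $a_i\le m-j$, and hence

$$\mu a_i\le2(m-a_i). \tag{6}$$

Let $R$ be the set of sample points in $A$ that belong to heavy tasks, and let $L$ be the corresponding set for light tasks. Since $\mathbb E|R|\le mn\,q(\varepsilon)$, we have $|R|\le d/4$ except with probability at most $4mn\,q(\varepsilon)/d$.

Condition on $\mathcal F$ and fix an episode $t$ of the blind run, with weights $w\ge0$ and winning score $s$. Put $c_x=w_i$ for $x\in S_i$, and $B=\sum_iw_i(m-a_i)$. By (6), $\mu\sum_Lc_x\le2B$. The score of a useful model $g$ is therefore at most

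$$-B+\sum_Rc_x+\sum_Lc_xz_g(x)\ \le\ B+\sum_Rc_x+\sum_Lc_x\big(z_g(x)-\mu\big).$$

A fresh decoy $v_0$ is correct on all of $R$ with probability $2^{-|R|}$. In that case its score is

$$B+\sum_Rc_x+\sum_Lc_xz_{v_0}(x).$$

Apply Lemma 9 to the centered variables $y_x=z_g(x)-\mu$, $x\in L$, with $\tau=s-B-\sum_Rc_x$. This gives

$$\Pr[g\in E_t\mid\mathcal F]\le\big(144\cdot2^{|R|}\,\Pr[v_0\in E_t\mid\mathcal F]\big)^{1/16}.$$

Take expectations on the event $|R|\le d/4$, using Jensen's inequality and Lemma 8. Then sum over useful models and episodes. By (2), the total is at most

$$KT\,\big(288\,T\,2^{-3d/4}\big)^{1/16}\le3\cdot2^{-15d/1024}\le3\cdot2^{-d/70}.$$

Together with (5), this proves (3).

For $n\ge d$, take $\varepsilon=\frac15\big(d/(32mn)\big)^{1/k}$. Since $k>2m/3$,

$$q(\varepsilon)\le(em\varepsilon/k)^k\le(5\varepsilon)^k=\frac d{32mn}.$$

So (3) is at least $\varepsilon(1/2-1/8-0.06)\ge\varepsilon/4$. Finally, $(32m)^{1/k}\le32\,m^{3/(2m)}\le56$, which gives the stated rate.

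**Part (b).** We use the standard regret bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). With $n$ experts, losses in $[-1,1]$ and learning rate $\sqrt{2\ln n/T}$, the regret over $T$ rounds is at most $\sqrt{2T\ln n}$.

Treat the tasks as experts. Train $h_t$ with the current weights $w_t$, and charge task $i$ the loss $V_i(h_t)/m$. By (1), $\sum_iw_{t,i}V_i(h_t)/m\ge\gamma$ at every episode. So for every $i$,

$$\frac1{mT}\sum_tV_i(h_t)\ge\gamma-\sqrt{2\ln n/T}>\gamma-\Delta=1-\frac km.$$

Output the majority vote, and let $D=\{x:\sum_tz_{h_t}(x)\le0\}$. The vote is correct outside $D$, and the inequality above shows that every $S_i$ has fewer than $k$ points in $D$.

For a fixed sequence in $H^T$, the sample $S_i$ has at least $k$ points in the corresponding set $D$ with probability at least $P_i(D)^k$. The probability that this happens for no $i$ is at most

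$$\exp\Big(-\sum_iP_i(D)^k\Big)\le\exp\big(-n\bar P(D)^k\big).$$

A union bound over the at most $2^{dT}$ sequences shows that the learner's set $D$ satisfies

$$\Pr\big[n\bar P(D)^k>dT\ln2+s\big]\le e^{-s}\qquad(s\ge0).$$

Hence $\mathbb E\bar P(D)^k\le2dT/n$, and Jensen's inequality completes the proof. ∎

### A.3 Proof of Theorem 4

**The instance.** Take $2n$ disjoint closed intervals $A_1,B_1,\dots,A_n,B_n$, and let $A=\bigcup_iA_i$. Put $\kappa=m/10$. Draw $\varepsilon_1,\dots,\varepsilon_n$ independently from the density

$$\pi(s)\propto\min\{(20s)^\kappa,(20s)^{-\kappa}\},\qquad0<s\le1/10.$$

The distribution $P_i$ spreads mass $\varepsilon_i$ uniformly on $A_i$ and the remaining mass uniformly on $B_i$. Define

$$G(\varepsilon)=\int_0^\varepsilon s^m\pi(s)\,ds,\qquad \chi(\varepsilon)=\frac{m\,G(\varepsilon)}{\varepsilon^{m+1}(1-\varepsilon)\pi(\varepsilon)}.$$

For $s\le\varepsilon$ we have $(s/\varepsilon)^\kappa\le\pi(s)/\pi(\varepsilon)\le(s/\varepsilon)^{-\kappa}$. Therefore

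$$0.9\le\frac m{m+1+\kappa}\le\chi(\varepsilon)\le\frac m{0.9\,(m+1-\kappa)}\le1.24.$$

Take $K=\mu=1$, so that the single useful model $g$ equals $f$ on $A$. On the cells of $B_i$, let $g$ take independent signs with mean $1-\chi(\varepsilon_i)$. Each decoy is constant on each $B_i$, with independent uniform signs for different $i$. Outside the intervals, all models equal $+1$.

Let $a_i$ be the number of points of $S_i$ in $A_i$. Put $r_i=m-a_i$ and $V_i=V_i(g)$. The information $\mathcal F$ tells us about $\varepsilon_i$ only through $a_i$. Given $\mathcal F$, the $V_i$ are thus independent, each with its conditional law given $a_i$.

**The conditional mean of $V_i$ is almost zero.** Drop the index $i$. We have $\mathbb E[V\mid a,\varepsilon]=m-r\chi(\varepsilon)$. For $r\ge1$, integration by parts gives

$$\begin{aligned}
r\int_0^{1/10}\chi(\varepsilon)\,\varepsilon^a(1-\varepsilon)^r\pi(\varepsilon)\,d\varepsilon
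&=-m\int_0^{1/10}G(\varepsilon)\,\frac d{d\varepsilon}\Big(\frac{1-\varepsilon}\varepsilon\Big)^r d\varepsilon\\
&=m\int_0^{1/10}\varepsilon^a(1-\varepsilon)^r\pi(\varepsilon)\,d\varepsilon-m\,9^r\,G(1/10).
\end{aligned}$$

The boundary term at zero vanishes because $G(\varepsilon)=O(\varepsilon^{m+1})$. Consequently,

$$\Pr[a]\ \mathbb E[V\mid a]=m\binom ma9^r\,G(1/10), \tag{7}$$

and this also holds when $r=0$. The right side is non-negative, so summing over $a$ gives

$$\mathbb E\,\big|\mathbb E[V\mid a]\big|=m\,10^mG(1/10)=m\,\mathbb E(10\varepsilon)^m.$$

The unnormalized density has integral at least $1/(20(\kappa+1))$. Hence

$$\mathbb E(10\varepsilon)^m\le20(\kappa+1)\int_0^{1/10}(10s)^m(20s)^{-\kappa}ds=\frac{2(\kappa+1)}{m-\kappa+1}\,2^{-\kappa}\le2^{-m/10}.$$

**Truncation.** We always have $V_i\ge-r_i$. Given $\varepsilon_i$, the difference $V_i-r_i$ is a sum of $m$ independent terms in $[-2,1]$. Each has mean $\varepsilon_i-(1-\varepsilon_i)\chi(\varepsilon_i)\le-0.7$. Hoeffding's inequality gives $\Pr[V_i>r_i]\le e^{-m/10}$.

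Let $y_i=\min\{V_i,r_i\}/r_i\in[-1,1]$, with $y_i=0$ if $r_i=0$. Let $b_i=\mathbb E[y_i\mid a_i]$. Then

$$|b_i|\le\big|\mathbb E[V_i\mid a_i]\big|+m\Pr[V_i>r_i\mid a_i],$$

so $\mathbb Eb_i^2\le\mathbb E|b_i|\le2m\,2^{-m/10}$.

Since $n\le2^{m/20}$ and $m\ge400$, Markov's inequality gives $\sum_ib_i^2\le1$ except with probability $0.001$. Also, $V_i=r_iy_i$ for all $i$ except with probability $ne^{-m/10}\le0.001$.

**Exposure is unlikely.** Condition on an $\mathcal F$ with $\sum_ib_i^2\le1$. Fix an episode with weights $w\in\mathbb R^n$ and winning score $s$.

The score of a fresh decoy is $\sum_iw_ir_i\sigma_i$, with independent uniform signs $\sigma_i$, plus an independent symmetric contribution from $A$. That contribution is non-negative with probability at least $1/2$. Apply Lemma 9 with weights $|w_i|r_i$ to the variables $\operatorname{sign}(w_i)y_i$. We obtain

$$\Pr\Big[\sum_iw_ir_iy_i>s\ \Big|\ \mathcal F\Big]\le\big(288\,e^8\,\Pr[v_0\in E_t\mid\mathcal F]\big)^{1/16}.$$

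By Jensen's inequality, Lemma 8 and (2),

$$\Pr[\text{exposure}]\le0.002+T\big(576\,e^8\,T\,2^{-d}\big)^{1/16}+o(1)\le0.01+o(1).$$

Conditioned on $\varepsilon_i\le1/20$, the mean of $\varepsilon_i$ is $\frac1{20}\cdot\frac{\kappa+1}{\kappa+2}$. So $\mathbb E\varepsilon_i\ge0.048$. With $\bar\varepsilon=1/10$, the bound (5) is at least $0.024-0.001-o(1)$, which exceeds $1/50$ for small $\zeta$. ∎

### A.4 Proof of Theorem 5

**One pair gives an unbiased estimate.** Fix $\varphi:X\to[0,1]$ and $h\in H$, and write $z=z_h$. Let $x_1,\dots,x_m$ and $x'_1,\dots,x'_m$ be the two datasets of a pair with distribution $P$. We write $P\varphi$ for the mean of $\varphi$ under $P$.

Put $a_l=\varphi(x_l)-\varphi(x'_l)$ and $b_l=z(x_l)-z(x'_l)$. Under the weights (4), the pair contributes $mY$ to the score, where $Y=Y'+Y''$ and

$$Y'=\frac1{2m}\Big(\sum_la_l\Big)\Big(\sum_lb_l\Big),\qquad Y''=\Big(\frac1m\sum_l\varphi(x'_l)\Big)\Big(\frac1m\sum_lz(x_l)\Big).$$

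We have $\mathbb EY'=\operatorname{Cov}_P(\varphi,z)$ and $\mathbb EY''=P\varphi\cdot Pz$. Hence $\mathbb EY=P(\varphi z)$.

**Its moments do not grow with $m$.** Swapping $x_l$ with $x'_l$ preserves the law of the data and multiplies $(a_l,b_l)$ by $-1$. For uniform signs $\tau_l$, Khintchine's inequality states that

$$\mathbb E\Big(\sum\tau_la_l\Big)^{2p}\le(2p-1)!!\,\Big(\sum a_l^2\Big)^p.$$

Average over random swaps and use Cauchy–Schwarz, together with $|a_l|\le1$ and $|b_l|\le2$. For integers $p\ge2$ this gives

$$\mathbb E|Y'|^p\le(2p-1)!!\ \mathbb E\Big(\frac1m\sum_la_l^2\Big)^{p/2}\le2^pp!\ \mathbb Ea_1^2\le2^{p+1}p!\ P\varphi.$$

Also $\mathbb E|Y''|^p\le P\varphi$. Thus $\mathbb E|Y|^p\le2\cdot4^pp!\,P\varphi$. Summing the exponential series,

$$\mathbb Ee^{\lambda Y}\le\exp\big(\lambda P(\varphi z)+64\lambda^2P\varphi\big)\qquad(|\lambda|\le1/8).$$

**Every member is a good weak classifier.** Let $Y_1,\dots,Y_{n/2}$ be the independent variables belonging to the pairs. Chernoff's bound with $\lambda=\pm\gamma/512$ shows that, except with probability $2e^{-\ell}$,

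$$\Big|\frac2n\sum_jY_j-\bar P(\varphi z_h)\Big|\le\frac\gamma8\,\bar P\varphi+\frac{1024\,\ell}{\gamma n}. \tag{8}$$

The function $\varphi_t$ is determined by $h_1,\dots,h_t$. So there are at most $2^{dT+1}$ possible pairs $(\varphi_t,h)$ with $t<T$. Take $\ell=(dT+2)\ln2+\ln n$. Then (8) holds for all of these pairs with probability at least $1-1/n$.

By (1), some $h$ has $\bar P(\varphi_tz_h)\ge\gamma\bar P\varphi_t$. Since $h_{t+1}$ maximizes the score, two applications of (8) give

$$\bar P(\varphi_tz_{h_{t+1}})\ge\frac{3\gamma}4\,\bar P\varphi_t-\frac{2048\,\ell}{\gamma n}. \tag{9}$$

**The potential stays small.** Let $\Psi_t=\bar P\min\{1,e^{-U_t}\}$. Then $\Psi_0=e^{-T\gamma^2/4}\le1/n$, and the final vote has error at most $\Psi_T$.

Where $U_t\le0$, the integrand cannot increase. Where $U_t>0$, it changes from $\varphi_t$ to at most $\varphi_t\exp(\gamma^2/4-\eta z_{h_{t+1}})$. Therefore

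$$\Psi_{t+1}-\Psi_t\le e^{\gamma^2/4}\Big(\cosh\eta\ \bar P\varphi_t-\sinh\eta\ \bar P(\varphi_tz_{h_{t+1}})\Big)-\bar P\varphi_t.$$

By the choice of $\eta$, and because $\gamma\le1/3$,

$$\cosh\eta-\frac{3\gamma}4\sinh\eta=\sqrt{1-\frac{9\gamma^2}{16}}\le e^{-\gamma^2/4},\qquad e^{\gamma^2/4}\sinh\eta\le\gamma.$$

Substituting (9) gives $\Psi_{t+1}-\Psi_t\le2048\,\ell/n$. The error is thus at most $(2+2048\,\ell T)/n$. Since $\ell=O(dT)$, this is $O(dT^2/n)$. ∎

### A.5 Proof of Theorem 6

Let $K$ be the largest odd integer not exceeding $(1-\gamma)/(2\gamma)$, and let $\mu=1/K$. Then $\mu/(2+\mu)\ge\gamma$ and $1/(9\gamma)\le K\le1/\gamma$. Choose $A$ with

$$P_i(A)=\varepsilon:=\min\Big\{\frac14,\ \frac{dK^2}{8n}\Big\}\quad\text{for all }i.$$

On the cells outside $A$, the decoys take independent uniform signs. The useful models take independent signs with mean $-\mu\varepsilon/(1-\varepsilon)$ there.

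For a useful model $g$, let $\theta(x)$ be the mean of $z_g(x)$. Under every $P_i$, the function $\theta$ has mean zero and variance

$$\sigma^2=\frac{\mu^2\varepsilon}{1-\varepsilon}\le\frac{4\varepsilon}{3K^2}\le\frac13.$$

Condition on $\mathcal F$, and let $\theta_1,\dots,\theta_m$ be the values of $\theta$ on $S_i$. The vector of values of $z_g$ on $S_i$ has density $\prod_l(1+\theta_lz_l)$ with respect to uniform signs $z$. Averaging this density over the vectors with a given sum yields the density of $V_i(g)$ with respect to the law of $V_i(v_0)$:

$$\Lambda_i=\sum_{r=0}^m\binom mr^{-1}\mathsf e_r(\theta)\,\mathsf e_r(z).$$

Here $\mathsf e_r$ is the elementary symmetric polynomial of degree $r$.

Under uniform signs, the $\mathsf e_r(z)$ are orthogonal and have second moments $\binom mr$. Over the draw of $S_i$, the $\theta_l$ are i.i.d. with mean zero, so $\mathbb E\,\mathsf e_r(\theta)^2=\binom mr\sigma^{2r}$. Hence

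$$\mathbb E\Lambda_i^2=\sum_{r=0}^m\sigma^{2r}\le\frac1{1-\sigma^2}\le e^{2\varepsilon/K^2}.$$

This bound does not depend on $m$. The tasks are independent, so $\Lambda=\prod_i\Lambda_i$ satisfies $\mathbb E\Lambda^2\le e^{2n\varepsilon/K^2}\le e^{d/4}$.

Given $\mathcal F$, whether a function belongs to $\bigcup_tE_t$ depends only on its vector $(V_1,\dots,V_n)$. Evaluate $\Lambda$ at a fresh decoy $v_0$. A change of measure, Cauchy–Schwarz and Lemma 8 give

$$\Pr\Big[g\in\bigcup_tE_t\Big]\le\mathbb E\Big[\Lambda\,\mathbf 1\Big\{v_0\in\bigcup_tE_t\Big\}\Big]+o(1)\le\big(e^{d/4}\,T\,2^{1-d}\big)^{1/2}+o(1).$$

Summing over the $K$ useful models and using (2), exposure has probability at most $2^{-d/4}+o(1)$. By (5), the worst-case error is at least $\varepsilon/4$. Since $K\ge1/(9\gamma)$, this proves the theorem. ∎

## B Frequently asked questions (FAQs)

1. **Does this contradict the experiments on Model Zoo?** No. Our bounds are worst-case, and they concern members that are too small to fit the tasks individually. Ramesh and Chaudhari report nearly zero training error for their networks. Our results show that the analogy with AdaBoost cannot supply a general guarantee.

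2. **The learner sees every label. Why can it not run AdaBoost itself?** AdaBoost must train on reweighted samples, which is the operation that task weights replace. The learner can compute any sample weights that it likes, as Paired Zoo does, but it must express them through an objective on the per-task errors.

3. **Is the failure caused by task competition?** Not in Theorems 2 and 6. They hold for identical tasks, which have transfer exponent one and share their optimal classifiers.

4. **Would a surrogate loss help?** Not for these members. For $\pm1$-valued classifiers, any loss of the form $\psi(f(x)h(x))$ is an affine function of the zero-one loss. Training with it is therefore already covered.
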